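# A polynomial lower bound on the number of phases for nearly quadratic cost flow problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaling algorithm of Minoux (1984) approximates a minimum quadratic cost flow in a number of phases logarithmic in the capacities, the accuracy, the number $M$ of arcs and the largest weight $W$. We consider costs whose curvature lies within a factor $1\pm\sigma$ of given weights and which are otherwise accessible only by evaluation. One evaluation per arc and per phase then gives the same count of phases. The method of Hochbaum and Shanthikumar (1990) removes $W$ from the count, but uses $O(M)$ evaluations per arc and per phase. We show that the two advantages cannot be combined, even by randomized methods or on average. For all fixed $\sigma,\delta>0$ we construct sparse networks, with bounded capacities, exponentially large weights and independent random costs, on which any method making at most $M^{1/2-\delta}$ evaluations per arc and per phase needs $M^{\Omega(1)}$ phases to find one optimal arc flow to constant accuracy. For independent costs of known distribution, the exponent $1/2$ is best possible.

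**Keywords:** Network flows, quadratic programming, scaling, randomized algorithms, lower bounds

## 1. Introduction

A standard way of solving a convex cost flow problem is to evaluate the arc costs at a few points, solve the resulting approximate problem, and use its solution to choose the next points. We call one such step a *phase*. For quadratic costs

$$\sum_{u\in U}\tfrac12 w_u(\varphi_u-\bar\varphi_u)^2,$$

Minoux (1984, Theorem 1), extending the technique of Edmonds and Karp (1972), showed that $O(\log(Mc_{\max}W/\varepsilon))$ phases bring the flow within $\varepsilon$ of the optimum. Here $M$ is the number of arcs, $c_{\max}$ bounds the capacities and $W$ bounds the cost coefficients.

The dependence on $W$ has since been removed in two ways.

- For explicitly given quadratic costs, Végh (2016) obtained a strongly polynomial algorithm.
- For general separable convex costs, Minoux (1986) treated integer flows by scaling. Hochbaum and Shanthikumar (1990) reached accuracy $\varepsilon$ in $O(\log(c_{\max}/\varepsilon))$ phases, with $O(M)$ breakpoints per arc in each phase.

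Methods that evaluate each cost at only a few new points per phase have also been proposed (Meyer, 1979; Bertsekas and Yu, 2011). Can a method of this kind, perhaps with randomly placed points, work in polylogarithmically many phases whatever the weights?

The published results known to us do not decide this. The lower bounds of Hochbaum (1994) for separable allocation problems are logarithmic per variable. Dong et al. (2022) minimize decomposable functions with a nearly linear total number of evaluations, but these are made in sequence and the error is measured in objective value. Polynomial lower bounds on the number of rounds are known for general convex functions (Nemirovski, 1994; Bubeck et al., 2019) and for submodular functions (Chakrabarty, Chen and Khanna, 2021). They hide the way the variables interact. In a flow problem that interaction is the graph, which is given.

We show that the answer is negative for costs arbitrarily close to known quadratics. Fix $\sigma,\delta>0$, and allow $KM$ evaluations in each phase and unlimited computation between phases. Theorem 1 gives networks with $(1-\sigma)w_u\le\gamma_u''\le(1+\sigma)w_u$ and $\log W=O(M\log M)$ on which

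$$\tfrac14\left(M^{1/2-\delta}/K\right)^{\theta}$$

phases are needed for constant accuracy. The constant $\theta=\theta(\sigma,\delta)$ is positive but small. The costs $\gamma_u$ are drawn independently from known distributions, so the bound applies to randomized methods. Conversely, Theorem 2 shows that for any independent strictly convex differentiable costs of known distribution, $O(\log(c_{\max}/\varepsilon))$ phases suffice once $K$ exceeds $\sqrt M$ by a logarithmic factor.

In the construction, the flow leaving one subnetwork determines the point at which the costs of another must be evaluated. The idea of a hidden address is familiar from pointer chasing and from Nemirovski's argument. In a flow network each such step weakens the signal, so that polynomially bounded precision allows only logarithmically many steps. We restore the signal by adding many independent copies of it, using the same flow to address all of them, and then iterate. A sum of $h$ independent signals has size $\sqrt h$, which explains the exponent $1/2$.

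Section 2 states the model. Section 3 reduces the design of costs to the design of routing rules. Section 4 describes the two operations just mentioned, and Section 5 proves the theorems.

## 2. Nearly quadratic costs and methods working in phases

Let $G=[X,U]$ be a directed graph with $N$ nodes, $M$ arcs and incidence matrix $A$. Parallel arcs are allowed. We consider

$$\text{(P)}\qquad \text{minimize }\sum_{u\in U}\gamma_u(\varphi_u)\quad\text{subject to}\quad A\varphi=0,\quad b\le\varphi\le c .$$

The constraints are assumed feasible, and each $\gamma_u$ strictly convex and continuously differentiable. The optimum $\varphi^*$ is then unique. Put $c_{\max}=\max_u\max(|b_u|,|c_u|)$.

Let $0<\sigma<1$. The costs are *$\sigma$-quadratic*, with weights $1\le w_u\le W$, if

$$(1-\sigma)w_u\le\frac{\gamma_u'(y)-\gamma_u'(x)}{y-x}\le(1+\sigma)w_u\qquad(b_u\le x<y\le c_u).$$

A *probe* of arc $u$ at $x$ returns $\gamma_u(x)$ and $\gamma_u'(x)$. A *$K$-method* makes at most $KM$ probes in each phase, divided among the arcs in any way. It chooses them from the answers of earlier phases and from its own random bits. It knows the graph, the bounds and the weights. When the costs are random, it also knows their distribution.

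The following consequence of gradient projection (Levitin and Polyak, 1966) shows that the phase count of Minoux (1984) holds for $\sigma$-quadratic costs with $K=1$.

**Property 1.** *For $\sigma$-quadratic costs, there is a 1-method which after $R$ phases has a feasible flow with $\|\varphi-\varphi^*\|_\infty\le2\sigma^Rc_{\max}\sqrt{MW}$.*

**Proof.** Start from any feasible $\varphi$. In each phase compute $\bar\varphi_u=\varphi_u-\gamma_u'(\varphi_u)/w_u$, and replace $\varphi$ by the optimum of the quadratic problem with data $w,\bar\varphi$. In the norm $(\sum w_u\varphi_u^2)^{1/2}$, the first map is $\sigma$-Lipschitz and the second is a projection onto a convex set. Their composition fixes $\varphi^*$ and contracts distances by the factor $\sigma$. The initial distance is at most $2c_{\max}\sqrt{MW}$. □

## 3. Splitting networks and their representation by costs

A *splitter* is a node with a left and a right outgoing arc and a *rule* $g$. Of a total inflow $x\ge0$, it sends $g(x)$ to the left and $x-g(x)$ to the right. Both amounts must be nondecreasing in $x$ and vanish at $0$.

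A *splitting network* is an acyclic graph consisting of splitters and two exits, left and right. One splitter is the entrance. An input at the entrance determines, through the rules, a *routed flow* and two *outputs*. These networks are continuous relatives of the balancing networks of Aspnes, Herlihy and Shavit (1994).

We use two kinds of splitter.

- A *switch* has the rule $g(x)=|E\cap[0,x]|$, where $E$ is a locally finite union of intervals. Thus $g$ has slopes $0$ and $1$.
- A *balanced splitter* is given by two continuous piecewise linear functions $f_0,f_1$, vanishing at $0$, with slopes in $[1-\sigma/2,1+\sigma/2]$. It divides the inflow $f_0(s)+f_1(s)$ into $f_0(s)$ on the left and $f_1(s)$ on the right. It is *even* if $f_0(s)=f_1(s)=s$.

To *scale* a network by $a>0$ is to replace every rule $g(x)$ by $ag(x/a)$. This multiplies all flows, including the input, by $a$, and preserves the kind of each splitter.

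**Property 2.** *In a network of $S$ splitters, suppose a nonnegative flow satisfies conservation and departs from each rule by at most $\xi$. Then its outputs differ by at most $2S\xi$ from those of the routed flow with the same input.*

**Proof.** Process the splitters in topological order. Consider the sum of the absolute differences between the two flows over the arcs whose tail has been processed and whose head has not. By monotonicity,

$$|g(x)-g(x')|+|(x-g(x))-(x'-g(x'))|=|x-x'|.$$

Each splitter therefore increases the sum by at most $2\xi$. □

Switches can be imitated by balanced splitters. The device is a majority vote, in the spirit of Moore and Shannon (1956).

**Property 3.** *Let $g$ be the rule of a switch and let $d$ be odd. There is a network of $d(d+1)/2$ balanced splitters whose left output, for every input $x$, is within $xe^{-d\sigma^2/8}$ of $g(x)$.*

**Proof.** Put $p(s)=\frac12+\frac\sigma4$ for $s\in E$, and $p(s)=\frac12-\frac\sigma4$ otherwise. Take nodes $(i,j)$ with $0\le j\le i<d$. The left arc of $(i,j)$ goes to $(i+1,j+1)$ and its right arc to $(i+1,j)$. Here $(d,j)$ means the left exit if $j>d/2$, and the right exit otherwise. Define

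$$F_{ij}(x)=\int_0^x\binom ij p(s)^j(1-p(s))^{i-j}\,ds,\qquad g_{ij}(F_{ij}(x))=\int_0^xp(s)F_{ij}'(s)\,ds.$$

Since $F_{ij}$ is an increasing bijection of $[0,\infty)$, this defines a rule $g_{ij}$ with slopes $\frac12\pm\frac\sigma4$. It is balanced, with $f_0(s)=g_{ij}(2s)$ and $f_1(s)=2s-f_0(s)$.

By induction on $i$, an input $x$ at $(0,0)$ gives node $(i,j)$ the inflow $F_{ij}(x)$. The left output is thus $\int_0^x\Pr[\mathrm{Bin}(d,p(s))>d/2]\,ds$. By Hoeffding's inequality, the integrand is within $e^{-d\sigma^2/8}$ of the indicator of $E$. □

Now take a network of $S$ balanced splitters, numbered $v=1,\dots,S$ in topological order, an input $F$, and a number $B\ge1$. We associate with it an instance of (P).

Join the left and right exits to a new sink by arcs $u_0$ and $u_1$. Join the sink to the entrance by a return path, on which both bounds equal $F$. All other arcs have bounds $0$ and $F$. The added arcs cost $y^2/2$. The two arcs leaving splitter $v$ cost

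$$\gamma(y)=B^{S+1-v}\int_0^yf_i^{-1}(s)\,ds\qquad(i=0,1).\tag{1}$$

**Property 4.** *These costs are $\sigma$-quadratic with $W=B^S$, and $\varphi^*_{u_0}$ is within $4S^2F/B$ of the left output of the routed flow.*

**Proof.** The slopes of $f_i^{-1}$ lie in $[1-\sigma,1+\sigma]$, which gives the first assertion.

Suppose that at splitter $v$, of weight $w=B^{S+1-v}$, the optimal flow exceeds the rule by $\xi>0$ on one arc. It then falls short by $\xi$ on the other. The slopes of $f_i^{-1}$ are at least $2/3$, so the marginal cost of the first arc exceeds that of the second by at least $w\xi$.

Extend the first arc to a path to the sink along arcs of positive flow, and the second to any path to the sink. Moving a little flow from the first path to the second is feasible, because no arc of a nonnegative acyclic flow of value $F$ carries more than $F$. All marginal costs are nonnegative. The second path has at most $S$ further arcs, each of marginal cost at most $2Fw/B$. Optimality therefore gives $\xi\le2SF/B$, and Property 2 applies. □

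## 4. Concealing a flow value by successive compositions

Fix $0<\theta<1$ and $0<\tau\le1/8$. Let $\nu$ be the uniform law on $[-1,1]$. A random variable is *$p$-uniform* if its law is at least $p\nu$. Equivalently, it can be generated by tossing a coin of bias $p$ and drawing from $\nu$ on heads. This is the notion behind the separation distance of Aldous and Diaconis (1987).

All randomness comes from one element. Let $Z\ge64/\sigma$ be an integer. Take the trapezoid function equal to $1$ on $[-Z/16,Z/16]$ and to $0$ outside $[-Z/8,Z/8]$, and subtract its translate by $Z/4$. The result $\psi$ equals $1$ on $[-1,1]$, vanishes outside $(-Z/2,Z/2)$, has integral zero, and has slopes of absolute value at most $16/Z$.

A *random splitter* is the balanced splitter

$$f_0(s)=s+2\sum_{k\ge1}T_k\,\psi(s-Zk),\qquad f_1(s)=s,\tag{2}$$

or a scaled copy of it. Its *variables* $T_k$ are independent with law $\nu$. Different random splitters have independent variables. Taking $s=Zk-T_k$ shows that (2) divides $2Zk$ into $Zk+T_k$ and $Zk-T_k$.

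A *module of period $Z$* is a splitting network of switches, even splitters and random splitters with the following behaviour. For every integer $k\ge1$ and all values of the variables, the input $2Zk$ gives outputs

$$Zk+V_k\quad\text{and}\quad Zk-V_k,\qquad|V_k|\le1 .$$

Periods are integers. We call $V_k$ the *value at $k$*. The number $n$ of random splitters is the *order* of the module.

A *record* $\omega$ lists the values of finitely many variables. Given $\omega$, the others remain independent with law $\nu$. A module has *rate* $r$ if there are pairwise disjoint sets of variables $Y_1,Y_2,\dots$ and measurable functions $\Phi_k(\omega)\in[0,1]$ such that:

**(a)** $\Phi_k=0$ for the empty record;

**(b)** given $\omega$, the value $V_k$ is $\frac14(1-\Phi_k(\omega))$-uniform;

**(c)** for every $\omega$ and every fixed finite set $J$ of variables, the record $\omega'$ obtained by also revealing $J$ satisfies

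$$\mathbb E\,\Phi_k(\omega')\le\Phi_k(\omega)+r\left(|J\cap Y_k|/n\right)^\theta .$$

The module is *sealed* if (b) holds in the stronger form:

**(b′)** if $\Phi_k(\omega)<1$, then given $\omega$ the value $V_k$ is $(1-\tau)$-uniform.

Thus $\Phi_k$ measures progress towards learning $V_k$, and (c) limits the progress made in one phase. The splitter (2) is a sealed module of order $1$ and rate $1$: take $Y_k=\{T_k\}$, and let $\Phi_k$ indicate whether $T_k$ has been revealed.

Both compositions end with the same element. Let $\Lambda$ be the triangle wave of period $4$, with $\Lambda(s)=s$ on $[-1,1]$ and $\Lambda(s)=2-s$ on $[1,3]$. A *fold of amplitude $\lambda$* receives two streams $x$ and $x'$. It passes $x$ through the switch with rule $x/2+\lambda\Lambda(x/(2\lambda))$, and $x'$ through an even splitter. Merging left with left and right with right gives the outputs

$$\tfrac12(x+x')\pm\lambda\,\Lambda\big(x/(2\lambda)\big).\tag{3}$$

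If $x$ is uniform modulo $8\lambda$, then $\Lambda(x/(2\lambda))$ has law $\nu$.

The first composition lowers the rate, at the price of a longer period.

**Property 5.** *Let $P$ be a positive integer with $P^{-\theta}=1-\eta$, where $\eta>\tau$. From three independent copies of a sealed module of period $Z\ge3$ and rate $r$, and five further splitters, one can build a module of period $64PZ^2$ and rate $3^\theta r/(1+\eta-\tau)$.*

**Proof.** *Construction.* Call the copies $\mathcal M_0,\mathcal M_1,\mathcal M_2$, and mark their data by superscripts. The value of $\mathcal M_0$ will select a value of one of the other two.

Scale $\mathcal M_0$ by $16PZ$ and give it the input $32PZ^2k$. Its left output is $16Zy$, where

$$y=P(Zk+V^0_k).$$

Let $q$ be the continuous staircase equal to $s$ on $[s,s+\frac34]$ for each integer $s$, and linear in between. Split $16Zy$ evenly. From the first half, send $2Zq(y)$ into $\mathcal M_1$. From the second, send $2Zq(y+\frac12)$ into $\mathcal M_2$. As functions of $8Zy$, these amounts vanish at $0$ and have slopes $0$ and $1$, so two switches do this.

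Let $x$ be the sum of the two remainders and the left outputs of $\mathcal M_1$ and $\mathcal M_2$. Let $x'$ be the sum of the right outputs of the three copies. A fold of amplitude $\frac14$ gives $16PZ^2k\pm\frac14\Lambda(2x)$. Scaling everything by $4$ yields a module of period $64PZ^2$, with value $V_k=\Lambda(2x)$. Below, flows refer to the network before this last scaling.

Put $j=\lfloor2y\rfloor$. If $j$ is even, $\mathcal M_1$ receives exactly $2Z\lceil j/2\rceil$. If $j$ is odd, $\mathcal M_2$ does. Call this copy *selected*, and let $D_j$ and $Y^{(j)}$ be its progress function and set of variables at the index $\lceil j/2\rceil$. The sets $Y^{(j)}$ are pairwise disjoint. The ranges

$$2P(Zk-1)\le j\le2P(Zk+1)$$

are disjoint for different $k$. Let $Y_k$ be the union of $Y^0_k$ and the sets $Y^{(j)}$ in this range.

Write $p_j(\omega)$ for the probability of $j$ given $\omega$. Put $\alpha=1/(1+\eta-\tau)$, and define

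$$\Phi_k=(1-\alpha)\Phi^0_k+\alpha\sum_jp_jD_j .$$

Condition (a) is clear.

*Condition (b).* Suppose first that $\Phi^0_k<1$, and fix all variables of $\mathcal M_1$ and $\mathcal M_2$. On each interval $j/2\le y\le j/2+\frac14$ both staircases are constant, so $x$ equals $16Zy$ plus a constant. Over such an interval, $x$ sweeps a length $4Z$, which is a multiple of $2$. If $V_k^0$ has law $\nu$, these intervals have total probability $\frac12$. By (b′) for $\mathcal M_0$, the value $V_k$ is $\frac12(1-\tau)$-uniform, which suffices.

Suppose next that $\Phi^0_k=1$. Fix all variables of $\mathcal M_0$, and then those of the copy that is not selected. Now $x$ is a constant plus the selected value. If $D_j<1$, condition (b′) makes $V_k$ $(1-\tau)$-uniform. Averaging shows that $V_k$ is $(1-\tau)(1-\sum_jp_jD_j)$-uniform. This suffices, because $1-\Phi_k=\alpha(1-\sum_jp_jD_j)$.

*Condition (c).* Let $n$ be the order of one copy. Put $\ell=|J\cap Y_k|/n$ and $\ell_j=|J\cap Y^{(j)}|/n$, so that $\sum_j\ell_j\le\ell$.

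The quantities $p_j(\omega')$ and $D_j(\omega')$ depend on different copies, and are independent given $\omega$. Moreover $\mathbb E\,p_j(\omega')=p_j(\omega)$. Hence

$$\mathbb E\,\Phi_k(\omega')-\Phi_k(\omega)\le(1-\alpha)\big(\mathbb E\,\Phi_k^0(\omega')-\Phi_k^0(\omega)\big)+\alpha r\sum_jp_j(\omega)\,\ell_j^\theta.\tag{4}$$

If $\Phi_k^0(\omega)=1$, the first term is nonpositive, and (4) is at most $\alpha r\ell^\theta$.

Otherwise, (b′) shows that the law of $j$ is a mixture of the uniform law on $4P$ indices, with weight $1-\tau$, and another law, with weight $\tau$. By concavity,

$$\sum_jp_j\ell_j^\theta\le\left(\frac{\ell}{4P}\right)^\theta+\tau\ell^\theta\le(1-\eta+\tau)\ell^\theta .$$

Then (4) is at most $\big(1-\alpha+\alpha(1-\eta+\tau)\big)r\ell^\theta$, which again equals $\alpha r\ell^\theta$.

The new order is $3n$, so the rate is $3^\theta\alpha r$. □

The second composition shortens the period and seals the module, while changing the rate very little. Put $\kappa=70/\tau$.

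**Property 6.** *Suppose that $Z\ge\kappa^2$ and that $\kappa\sqrt Z$ is an integer. From $Z$ independent copies of a module of period $Z$ and rate $r$, and $2Z+3$ further splitters, one can build a sealed module of period $\kappa\sqrt Z$ and rate $r/(1-\tau)$.*

**Proof.** *Construction.* Split the input $6Zk$ evenly into two streams. We arrange that after $i$ copies the streams carry

$$3Zk\pm\Sigma_i,\qquad\Sigma_i=V^1_k+\dots+V^i_k .$$

The switch with $E=\bigcup_{m\ge0}[3Zm+Z,\,3Zm+2Z]$ takes exactly $Zk$ from any inflow within $Z$ of $3Zk$. Since $|\Sigma_{i-1}|\le Z$, one such switch on each stream supplies copy $i$ with $2Zk$ in total. Add the left output of that copy to the remainder of the first stream, and its right output to the remainder of the second. This gives the stated amounts.

After the last copy, apply a fold of amplitude $\lambda=3\sqrt Z/\kappa$, and scale everything by $1/\lambda$. By (3), the period is $3Z/\lambda=\kappa\sqrt Z$ and the value is

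$$V_k=\Lambda\big((3Zk+\Sigma_Z)/(2\lambda)\big).$$

Define

$$Y_k=\bigcup_iY_k^i,\qquad\Phi_k=\min\Big\{1,\ \frac1{(1-\tau)Z}\sum_{i=1}^Z\Phi_k^i\Big\}.$$

Condition (a) is clear.

*Condition (c).* The function $\min\{1,\cdot\}$ is concave, nondecreasing and 1-Lipschitz. The expected increase of $\Phi_k$ is therefore at most

$$\frac r{(1-\tau)Z}\sum_i\left(\frac{|J\cap Y_k^i|}n\right)^\theta\le\frac r{1-\tau}\left(\frac{|J\cap Y_k|}{Zn}\right)^\theta ,$$

where $n$ is the order of one copy.

*Condition (b′).* Suppose $\Phi_k(\omega)<1$, so that $\sum_i(1-\Phi_k^i)>\tau Z$. Given $\omega$, the values $V^i_k$ are independent. By (b), we may generate them with independent coins of bias $\frac14(1-\Phi^i_k)$, drawing from $\nu$ on heads.

The number $m$ of heads has mean greater than $\tau Z/4$, and variance at most its mean. Chebyshev's inequality gives

$$\Pr[m<\tau Z/8]\le16/(\tau Z)\le\tau/2 .$$

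Fix coins with $m\ge\tau Z/8$, which implies $m\ge2$, and fix the values drawn on tails. Let $L=8\lambda$. The density modulo $L$ of a sum of $m$ independent variables of law $\nu$ is

$$\frac1L\Big(1+2\sum_{l\ge1}\Big(\frac{\sin\xi_l}{\xi_l}\Big)^m\cos(\xi_ls)\Big),\qquad\xi_l=\frac{2\pi l}L .$$

For all $\xi>0$ we have $1/\sin^2\xi\ge1/\xi^2+1/3$. For $\xi<\pi$ this follows from the Laurent series, whose coefficients are positive. For $\xi\ge\pi$ the right side is below $1$. With Bernoulli's inequality we obtain

$$|\sin\xi/\xi|^m\le(1+\xi^2/3)^{-m/2}\le6/(m\xi^2).$$

Since $\sum l^{-2}=\pi^2/6$, the density is at least $\big(1-L^2/(2m)\big)/L$. Also $L^2=576\tau^2Z/4900\le\tau m$, so the density is at least $(1-\tau/2)/L$. It follows that $V_k$ is $(1-\tau/2)^2$-uniform, which gives (b′). □

## 5. A polynomial lower bound and a matching threshold

We now alternate the two compositions.

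**Lemma 1.** *Let $0<\delta<1/2$ and $0<\sigma<1$. There are constants $\theta\in(0,1)$ and $\tau\in(0,1/8]$, and integers $Z_0,\Gamma\ge2$, with the following property. For every power $n$ of $\Gamma$ there is a sealed module of period $Z_0$, order $n$ and rate $n^{-\theta(1-\delta)/2}$, having at most $4n$ splitters.*

**Proof.** For an integer $t\ge3$, to be chosen large, put

$$\eta=1/t,\quad\tau=1/t^3,\quad\kappa=70t^3,\quad z=8\kappa,\quad Z_0=\kappa^2z,\quad P=z^{2^t-4}.$$

Define $\theta\in(0,1)$ by $P^{-\theta}=1-\eta$.

Take a sealed module of period $Z_0$. Property 5 gives the period $64PZ_0^2=\kappa^2z^{2^t}$. Property 6 turns the period $\kappa^2z^{2^i}$ into $\kappa^2z^{2^{i-1}}$. After $t$ applications of it, we again have a sealed module of period $Z_0$.

This cycle multiplies the order by

$$\Gamma=3\prod_{i=1}^t\kappa^2z^{2^i}\le z^{2^{t+1}+2t}.$$

It multiplies the rate by

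$$\frac{3^\theta}{(1+\eta-\tau)(1-\tau)^t}=\left(\frac3{P^\beta}\right)^\theta,\qquad\text{where}\quad\beta=\frac{\ln\big((1+\eta-\tau)(1-\tau)^t\big)}{-\ln(1-\eta)}.$$

The numerator and denominator of $\beta$ are both $1/t+O(1/t^2)$, so $\beta\to1$ as $t\to\infty$. Choose $t$ so large that $Z_0\ge64/\sigma$ and

$$\beta(2^t-4)-1\ge\tfrac12(1-\delta)(2^{t+1}+2t).$$

Then $P^\beta/3\ge\Gamma^{(1-\delta)/2}$. Starting from the splitter (2) and repeating the cycle gives the stated order and rate.

Finally, let $S$ be the number of splitters. Initially $S+3=4n$. Property 5 multiplies $S+3$ by at most $3$, and Property 6 multiplies it by at most $Z$. These are the factors by which they multiply $n$. Hence $S+3\le4n$ throughout. □

**Lemma 2.** *With the costs (1), the answer to a probe is determined by at most one variable. Which variable this is depends only on the arc and the point probed.*

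**Proof.** Only the left arc of a random splitter has a random cost. Scaling does not affect the assertion, so consider (2). The function $f_0$ is the identity on $[0,Z/2]$. It maps each interval $I_k=[Zk-Z/2,Zk+Z/2]$ onto itself, and depends there only on $T_k$. Its integral over $I_k$ does not depend on $T_k$, because $\int\psi=0$.

For $y\in I_k$ put $s=f_0^{-1}(y)$. If $w$ is the weight of the arc, then

$$\gamma'(y)=ws,\qquad\gamma(y)=w\Big(ys-\int_0^sf_0\Big).$$

Both are determined by $T_k$. □

**Theorem 1.** *Let $0<\delta<1/2$ and $0<\sigma<1$. There are constants $\theta>0$ and $F$ such that, for every sufficiently large $M$, there is a random instance of (P) with a distinguished arc $u_0$ and the following properties.*

*(i) The graph, the bounds and the weights are fixed. There are $M$ arcs and at least $M/2$ nodes, the bounds are integers in $[0,F]$, and $\log W=O(M\log M)$.*

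*(ii) The arc costs are independent, and are always $\sigma$-quadratic.*

*(iii) If a $K$-method, using at most $R$ phases, finds $\varphi^*_{u_0}$ within $1/16$ with probability at least $1/2$, then*

$$R\ge\tfrac14\left(M^{1/2-\delta}/K\right)^\theta .$$

*In particular, the bound holds for every randomized $K$-method that succeeds with probability at least $1/2$ on each $\sigma$-quadratic instance.*

**Proof.** Take the module of order $n$ from Lemma 1, with the input $F=2Z_0$. Its left output is $Z_0+V_1$.

Replace every switch as in Property 3, using the least odd $d$ such that $8nFe^{-d\sigma^2/8}\le1/32$. By Property 2, the left output changes by at most $1/32$. The network now consists of $S=O(n\log^2n)$ balanced splitters. Apply Property 4 with $B=128S^2F$. For all values of the variables we obtain

$$|\varphi^*_{u_0}-Z_0-V_1|\le1/16.\tag{5}$$

Given $M$, choose the largest power $n$ of $\Gamma$ for which this instance needs at most $M$ arcs. Lengthen the return path until there are exactly $M$. Then $M=O(n\log^2n)$.

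Each node has at most two outgoing arcs and $W=B^S$, which gives (i). Each random splitter affects the cost of one arc only, which gives (ii).

For (iii), we help the method by revealing, for each probe, the variable of Lemma 2. Condition on its random bits. In each phase it reveals a set of at most $KM$ variables, determined by the earlier phases. The unrevealed variables remain independent with law $\nu$. Let $\omega$ be the final record, and let $\Phi_1$ be the progress function of the original module. Conditions (a) and (c) give

$$\Pr[\Phi_1(\omega)=1]\le\mathbb E\,\Phi_1(\omega)\le R\left(\frac{KM}{n^{3/2-\delta/2}}\right)^\theta\le R\left(\frac K{M^{1/2-\delta}}\right)^\theta.\tag{6}$$

The last inequality holds for large $M$, because $M=O(n\log^2n)$.

By (5), a successful answer determines $V_1$ within $1/8$. If $\Phi_1(\omega)<1$, condition (b′) shows that this has conditional probability at most $\tau+1/8\le1/4$. Success with probability $1/2$ therefore requires $\Pr[\Phi_1(\omega)=1]\ge1/4$, and (6) gives the result. □

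It remains to show that the exponent $1/2$ cannot be increased for independent costs. Assume from now on that the $\gamma_u$ are independent and that their distributions are known. They need not be $\sigma$-quadratic. Let $0<\varepsilon<c_{\max}$.

**Algorithm 1.**

(a) Choose a feasible flow $\varphi$, and set $D=2c_{\max}$.

(b) Probe each arc $u$ at $K$ equally spaced points of $[b_u,c_u]\cap[\varphi_u-D,\varphi_u+D]$, including the endpoints.

(c) Let $\hat\varphi$ be the unknown optimum of (P) restricted to these intervals. Replace $\varphi$ by the conditional expectation of $\hat\varphi$ given all answers so far, and replace $D$ by $D/2$.

(d) If $D\le\varepsilon$, stop. Otherwise return to (b).

An expectation of feasible flows is feasible, so every restricted problem has a solution. The analysis uses a sensitivity property of the kind studied by Granot and Veinott (1985).

**Lemma 3.** *Suppose two instances of (P) differ only in the cost of one arc $e$. Suppose also that the two derivatives on $e$ agree on a grid of step at most $h$ covering $[b_e,c_e]$. Then the two optima differ by at most $h$ on every arc.*

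**Proof.** Denote the costs by $\gamma,\tilde\gamma$ and the optima by $\varphi,\tilde\varphi$. Decompose $\tilde\varphi-\varphi$ into positive multiples of elementary cycles $\mu\in\{0,\pm1\}^U$ whose signs agree with it. For each such cycle, the optimality of the two flows gives

$$\sum_u\mu_u\big(\tilde\gamma_u'(\tilde\varphi_u)-\gamma_u'(\varphi_u)\big)\le0 .$$

By strict convexity, every arc $u\ne e$ of the cycle contributes a positive term. So does $e$, if a grid point lies strictly between $\varphi_e$ and $\tilde\varphi_e$. Hence every cycle contains $e$, and $|\tilde\varphi_e-\varphi_e|\le h$. All cycles traverse $e$ in the same direction, so no arc changes by more than $e$ does. □

We also use the inequality of McDiarmid (1989). If a function $f$ of $M$ independent arguments changes by at most $h$ when one argument is changed, then

$$\Pr[|f-\mathbb Ef|\ge s]\le2\exp\big(-2s^2/(Mh^2)\big).$$

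**Theorem 2.** *Let the costs be independent, strictly convex and continuously differentiable, with known distributions. Let $0<p<1$, and put*

$$R=\lceil\log_2(2c_{\max}/\varepsilon)\rceil,\qquad K=1+\left\lceil\sqrt{8M\ln(2MR/p)}\,\right\rceil .$$

*Algorithm 1 is a $K$-method with $R$ phases. With probability at least $1-p$, it returns a feasible flow with $\|\varphi-\varphi^*\|_\infty\le\varepsilon$.*

**Proof.** Each answer concerns a single cost, so the costs remain independent given the answers. At step (c), any two possible costs of an arc have the same derivative on a grid of step at most $h=2D/(K-1)$. Lemma 3, applied to the restricted problem, and McDiarmid's inequality give, for each arc $u$,

$$\Pr\big[|\hat\varphi_u-\mathbb E\hat\varphi_u|\ge D/2\big]\le2\exp\big(-(K-1)^2/(8M)\big)\le p/(MR).$$

Here the probability and the expectation are conditional on the answers.

With probability at least $1-p$, none of these $MR$ events occurs. In that case $\|\varphi-\varphi^*\|_\infty\le D$ throughout. Indeed this holds initially, and whenever it holds we have $\hat\varphi=\varphi^*$, so the next flow is within $D/2$ of $\varphi^*$. □

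## 6. Conclusions

For independent nearly quadratic costs of known distribution, with bounded capacities and constant accuracy, there is a threshold at $M^{1/2+o(1)}$ probes per arc and per phase. With $O(\sqrt{M\log M})$ probes, a bounded number of phases suffices whatever the weights. With $M^{1/2-\delta}$ probes, for any fixed $\delta>0$, a power of $M$ may be necessary.

In particular, a method using few probes cannot dispense with the term $\log W$ in the phase count of Minoux (1984) and of Property 1. On our instances it needs a positive power of $\log W$ phases. Property 1 also shows that very large weights are unavoidable in any example of this kind.

Both theorems count phases and probes only. Theorem 1 does not concern explicitly given quadratic costs, and Theorem 2 makes no claim about the time needed to compute the expectation in step (c).

Two questions are not settled here. The first is the right power of $M$ below the threshold. Our $\theta$ is very small, whereas spreading the probes of Algorithm 1 over several phases gives about $\sqrt M/K$ phases. The second is the threshold for randomized methods on worst-case costs. By Theorem 1 and the algorithm of Hochbaum and Shanthikumar, it lies between $M^{1/2-o(1)}$ and $O(M)$.

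## References

Aldous, D. and Diaconis, P. (1987), "Strong uniform times and finite random walks", *Advances in Applied Mathematics* 8, 69–97.

Aspnes, J., Herlihy, M. and Shavit, N. (1994), "Counting networks", *Journal of the ACM* 41, 1020–1048.

Bertsekas, D.P. and Yu, H. (2011), "A unifying polyhedral approximation framework for convex optimization", *SIAM Journal on Optimization* 21, 333–360.

Bubeck, S., Jiang, Q., Lee, Y.T., Li, Y. and Sidford, A. (2019), "Complexity of highly parallel non-smooth convex optimization", arXiv:1906.10655.

Chakrabarty, D., Chen, Y. and Khanna, S. (2021), "A polynomial lower bound on the number of rounds for parallel submodular function minimization", *Proceedings of the 62nd IEEE Symposium on Foundations of Computer Science*.

Dong, S., Jiang, H., Lee, Y.T., Padmanabhan, S. and Ye, G. (2022), "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity", arXiv:2208.03811.

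Edmonds, J. and Karp, R.M. (1972), "Theoretical improvements in algorithmic efficiency for network flow problems", *Journal of the ACM* 19, 248–264.

Granot, F. and Veinott, A.F. (1985), "Substitutes, complements and ripples in network flows", *Mathematics of Operations Research* 10, 471–497.

Hochbaum, D.S. (1994), "Lower and upper bounds for the allocation problem and other nonlinear optimization problems", *Mathematics of Operations Research* 19, 390–409.

Hochbaum, D.S. and Shanthikumar, J.G. (1990), "Convex separable optimization is not much harder than linear optimization", *Journal of the ACM* 37, 843–862.

Levitin, E.S. and Polyak, B.T. (1966), "Constrained minimization methods", *USSR Computational Mathematics and Mathematical Physics* 6 (5), 1–50.

McDiarmid, C. (1989), "On the method of bounded differences", in: *Surveys in Combinatorics 1989*, Cambridge University Press, 148–188.

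Meyer, R.R. (1979), "Two-segment separable programming", *Management Science* 25, 385–395.

Minoux, M. (1984), "A polynomial algorithm for minimum quadratic cost flow problems", *European Journal of Operational Research* 18, 377–387.

Minoux, M. (1986), "Solving integer minimum cost flows with separable convex cost objective polynomially", *Mathematical Programming Study* 26, 237–239.

Moore, E.F. and Shannon, C.E. (1956), "Reliable circuits using less reliable relays", *Journal of the Franklin Institute* 262, 191–208 and 281–297.

Nemirovski, A. (1994), "On parallel complexity of nonsmooth convex optimization", *Journal of Complexity* 10, 451–463.

Végh, L.A. (2016), "A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives", *SIAM Journal on Computing* 45, 1729–1761.
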